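\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Lang}{\mathcal L}
\newcommand{\N}{\mathbb N}

\title{Inductive Coherence with a Prescribed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoner who cannot afford to run a computation can still assign probabilities to claims about it. Inductive coherence asks that these probabilities come to respect logical relationships that can be written down in polynomial time. Garrabrant, Fallenstein, Demski and Soares showed that one particular distribution $P^*$ has an inductively coherent approximation. We determine all distributions that have one. They are the \emph{low} distributions, those under which the probabilities of computably enumerable theories are uniformly computable in the limit. Moreover, every low distribution has an inductively coherent approximation that learns pseudorandom frequencies and runs within any given time-constructible superpolynomial bound. Polynomial time is impossible. The theorem applies to $P^*$, to the limit of every logical inductor, and to non-dogmatic distributions that no logical inductor converges to. It also shows that Demski's sentence-by-sentence prior, in a language with spare function symbols, has no inductively coherent approximation.
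\end{abstract}

\section{Introduction}

Many questions about computer programs have definite answers that are too costly to obtain. One way to model uncertainty about them is to assign probabilities to sentences of arithmetic. An assignment that obeys all the laws of probability is called \emph{coherent} \citep{Gaifman}. Coherent assignments are uncomputable, so \citet{Demski} proposed to define a coherent prior and then approach it through a computable sequence of estimates.

Convergence says little about the estimates made along the way. \citet{IC} therefore introduced \emph{inductive coherence}, which constrains the $n$th estimate of the $n$th sentence in a polynomial-time sequence. They replaced Demski's prior by a variant $P^*$, and their main theorem gives an inductively coherent scheme $M^*$ converging to it. Their proof is specific to $P^*$, and their $n$th estimate is an average over $2^{4^n}$ cases. They left open how to combine their framework with learning frequencies, such as the frequency of sevens among the digits of $\pi$.

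The strongest later result we know of is the construction of logical inductors \citep{LI}. These are inductively coherent, learn frequencies, and have many further properties. Their limit, however, is whatever distribution the construction happens to produce. A reasoner who has chosen a prior, such as $P^*$ or Demski's, still needs to know whether that prior can be approached in an inductively coherent way, and at what cost.

We answer both questions for every prior. Section~\ref{sec:low} introduces \emph{lowness} and proves that it is necessary. Section~\ref{sec:scheme} contains the main result, Theorem~\ref{thm:main}: every low distribution has an inductively coherent approximation that learns frequencies and takes barely superpolynomial time. In particular, frequency learning can be added to the theorem of \citet{IC} while keeping the limit $P^*$. Section~\ref{sec:sharp} shows that the time bound is optimal and that logical inductors reach only a proper subclass of the low distributions. We end with some open questions.

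\paragraph{Other Related Work}
Our notion of frequency learning adapts the generalized Benford test of \citet{Benford}, whose algorithm is not shown to have a coherent limit. Testing frequencies along computable subsequences goes back to \citet{Church}. We take linear combinations of sentences, affine coherence, and the use of probabilistic liar sentences from \citet{LI}. The duality between consistent estimates and combinations of bets is due to \citet{deFinetti}.

Lowness of sets is a standard notion of computability theory. The construction of $P^*$ can be read as a randomized form of the low basis theorem of \citet{JS}, and we use their argument in Theorems~\ref{thm:pstar} and~\ref{thm:sep}. Other computability restrictions on logical priors appear in \citet{SD} and \citet{MLS}. Those concern which priors can be approximated or defined at all.

\section{Low Distributions}\label{sec:low}

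Fix a consistent, computably enumerable (c.e.) theory $T$ extending Peano Arithmetic, possibly in a larger language. Let $\Lang$ be the set of sentences, coded as strings in a standard way. We call the indices $n=1,2,\ldots$ \emph{days}. A sequence is \emph{quickly computable} if its $n$th term can be computed in time polynomial in $n$. The first three definitions follow \citet{IC}.

\begin{definition}[Coherence]
A function $P:\Lang\to[0,1]$ is \emph{coherent} if it equals $1$ on the theorems of $T$, and $P(\phi\vee\psi)=P(\phi)+P(\psi)$ whenever $T$ refutes $\phi\wedge\psi$.
\end{definition}

A \emph{completion} is a maximal consistent set $W\supseteq T$, which we identify with its indicator function. Coherent functions correspond to Borel probability measures on the completions \citep{Gaifman}. For $\Gamma\subseteq\Lang$ we write $P(\Gamma)$ for the measure of $\{W:\Gamma\subseteq W\}$. This is the infimum of $P$ over the finite conjunctions from $\Gamma$.

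\begin{definition}[Approximation Scheme]
An \emph{approximation scheme} is a total computable map $(n,\phi)\mapsto M_n(\phi)\in\mathbb Q\cap[0,1]$. It \emph{approximates} $P$ if $M_n(\phi)\to P(\phi)$ for each $\phi$.
\end{definition}

\begin{definition}[Inductive Coherence]\label{def:ic}
A scheme $M$ is \emph{inductively coherent} if the following hold for all quickly computable sequences $\{\phi_n\}$, $\{\psi_n\}$, $\{\chi_n\}$ of sentences.
\begin{enumerate}
\item $M_n(\bot)\to0$.
\item If $T\vdash\phi_n\to\phi_{n+1}$ for each $n$, then $M_n(\phi_n)$ has a limit.
\item If, for each $n$, $T$ proves that exactly one of $\phi_n,\psi_n,\chi_n$ holds, then
\[M_n(\phi_n)+M_n(\psi_n)+M_n(\chi_n)\to1.\]
\end{enumerate}
\end{definition}

Every inductively coherent scheme approximates some coherent distribution \citep[Theorem~5]{IC}. To say which distributions occur, we need a little computability theory.

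A sequence of reals $r_e$ is \emph{limit computable} if $r_e=\lim_s g(e,s)$ for a computable rational-valued $g$. Equivalently, one algorithm with an oracle for the halting problem computes each $r_e$ to any requested precision \citep{Ho}. Let $\Gamma_1,\Gamma_2,\ldots$ be a standard enumeration of the c.e.\ sets of sentences. The set $\{e:\Gamma_e\text{ is finite}\}$ is $\Sigma_2$-complete, so the halting oracle does not decide it \citep{Soare}.

\begin{definition}[Low]
A coherent $P$ is \emph{low} if the sequence $P(\Gamma_e)$ is limit computable.
\end{definition}

\noindent Thus lowness extends approximability from sentences to axiom schemas. If $P$ is concentrated on a single completion $W$, it agrees with lowness of $W$ in the usual sense, because $\{e:\Gamma_e\not\subseteq W\}$ is equivalent to the Turing jump of $W$.

Property~2 only asks that a limit exist. Our first observation is that the value of this limit is forced.

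\begin{thm}\label{thm:nec}
If an inductively coherent scheme $M$ approximates $P$, then $P$ is low.
\end{thm}
\begin{proof}
Let $\gamma_{e,n}$ be the conjunction of $\top$ with the members of $\Gamma_e$ enumerated within $n$ steps. Fix $e$ and put $\delta_n=\neg\gamma_{e,n}$. By property~2, $L=\lim_n M_n(\delta_n)$ exists. Also $P(\delta_k)$ tends to $L'=1-P(\Gamma_e)$. It suffices to prove $L=L'$, since then $g(e,n)=1-M_n(\neg\gamma_{e,n})$ witnesses lowness.

Suppose $L\ne L'$. Take an open interval $I$ with rational endpoints such that $L'\in I$ and $L\notin\overline I$. Choose $k_0$ with $P(\delta_k)\in I$ for all $k\ge k_0$. Given $k_i$, search for the least $m_i\ge k_i$ with $M_{m_i}(\delta_{k_i})\in I$. The search ends because $M$ approximates $P$. Let $k_{i+1}$ be $m_i+1$ plus the number of steps that the search took.

Let $f(n)$ be the largest $k_i\le n$, or $k_0$ if $n<k_0$. Computing $f(n)$ takes at most $n$ searches, each of which may be cut off after $n$ steps. Hence $\{\delta_{f(n)}\}$ is quickly computable, and each of its terms provably implies the next. But $M_n(\delta_{f(n)})$ tends to $L$ along the days $k_i$ and lies in $I$ on the days $m_i$. This contradicts property~2.
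\end{proof}

The distribution $P^*$ is defined from a universal machine $U$, which on an infinite bitstring $b$ enumerates a set $U(b)$ of sentences. Start from $T$ and draw independent uniform bitstrings $b_1,b_2,\ldots$. At step $i$, accept all of $U(b_i)$ if it is consistent with the theory built so far. The result is almost surely a completion, and $P^*$ is its distribution.

\begin{thm}\label{thm:pstar}
$P^*$ is low.
\end{thm}

\noindent This follows from Theorem~\ref{thm:nec} and the existence of $M^*$. We give a direct proof, so that our construction does not depend on $M^*$.

\begin{proof}
From $e$ compute a finite string $w_e$ such that $U(b)=\Gamma_e$ whenever $b$ extends $w_e$. Let $E_{e,k}$ be the event that some $b_i$ with $i\le k$ extends $w_e$ and is accepted. If such a $b_i$ is accepted, the completion contains $\Gamma_e$. If it is rejected, the completion cannot contain $\Gamma_e$. Therefore
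\[0\le P^*(\Gamma_e)-\Pr(E_{e,k})\le(1-2^{-|w_e|})^k.\]
The event $E_{e,k}$ is a Boolean combination, computable from $e$ and $k$, of the events ``$b_i$ extends $w_e$'' and ``$T\cup\bigcup_{i\in J}U(b_i)$ is inconsistent,'' for $J\subseteq\{1,\ldots,k\}$. These events are \emph{effectively open}, that is, c.e.\ unions of cylinders. Expanding the indicator of $E_{e,k}$ writes its probability as an integer combination of probabilities of finite intersections of these events. The intersections are effectively open, so their probabilities are limit computable, uniformly. Hence the halting oracle computes $P^*(\Gamma_e)$ to any precision.
\end{proof}

\citet{Demski} draws one sentence at a time, favoring short ones. We use the following version. Give each symbol a positive weight, computably, so that the weights have a computable sum $\kappa<1$. Draw sentences independently with probability proportional to the product of the weights of their symbols, and accept each one that is consistent with $T$ and those accepted earlier. Let $P_D$ be the distribution of the resulting completion.

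\begin{thm}\label{thm:demski}
Suppose the language has a computable infinite list of unary function symbols that the axioms of $T$ do not mention. Then $P_D$ has an approximation scheme but is not low. In particular, it has no inductively coherent approximation.
\end{thm}

\noindent The proof is in Appendix~\ref{app:demski}. In this setting, then, Demski's prior has to be modified before inductive coherence becomes possible.

\section{A Fast Approximation Scheme for Every Low Distribution}\label{sec:scheme}

We now prove the converse of Theorem~\ref{thm:nec}. Our scheme will also learn relationships that involve polynomially many sentences, and relationships that hold only on average.

\begin{definition}[Pattern]
A \emph{combination} is a formal sum $A=a_0+\sum_{i=1}^\ell a_i\phi_i$ with rational coefficients satisfying $\sum_{i=0}^\ell|a_i|\le1$. For $v:\Lang\to[0,1]$, put $v(A)=a_0+\sum_i a_iv(\phi_i)\in[-1,1]$. A \emph{pattern} is a quickly computable sequence $\{A_n\}$ of combinations.
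\end{definition}

A \emph{selection} is a set of days whose indicator sequence is quickly computable. By running all machines with all polynomial clocks, we obtain an effective list $S_1,S_2,\ldots$ of the selections. We list the patterns in the same way, replacing malformed outputs by $0$. Write $S[m]$ for the set of the first $m$ elements of $S$. Let $h$ be a computable nondecreasing function on the positive integers. It says how many samples a selection may need before its average becomes reliable, and it may grow as fast as we like.

\begin{definition}[Statistical Coherence]
A real sequence $\{a_n\}$ is \emph{$h$-nonnegative} if for every $\varepsilon>0$ there is a positive integer $c$ such that
\[\frac1m\sum_{n\in S_j[m]}a_n\ge-\varepsilon\qquad\text{for all $j,m$ with }h(j+c)\le m\le|S_j|.\]
A scheme $M$ is \emph{statistically coherent} for $h$ if $\liminf_n M_n(A_n)\ge0$ for every pattern such that $\{W(A_n)\}$ is $h$-nonnegative for each completion $W$.
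\end{definition}

\noindent This covers every pattern that is nonnegative in all completions. It also gives a version of the generalized Benford test for polynomial-time selections.

\begin{thm}\label{thm:freq}
Let $M$ be statistically coherent for $h$, where $h(j)\ge j^6$. Let $\{\phi_n\}$ be quickly computable and let $Z$ be an infinite selection. Suppose $T$ decides $\phi_n$ for each $n\in Z$, with truth value $b_n\in\{0,1\}$. If there are reals $p\in[0,1]$ and $C$ such that
\[\Bigl|\sum_{n\in(S_j\cap Z)[m]}(b_n-p)\Bigr|\le Cjm^{2/3}\qquad\text{for all $j$ and all }m\le|S_j\cap Z|,\]
then $M_n(\phi_n)\to p$ along $Z$.
\end{thm}
\begin{proof}
For rational $p'\in[0,p]$, let $A_n=(\phi_n-p')/2$ on $Z$ and $A_n=0$ elsewhere. The set $S_j[m]\cap Z$ is an initial segment of $S_j\cap Z$ of size at most $m$. So for $m\ge h(j+c)$, the average of $W(A_n)$ over $S_j[m]$ is at least $-Cjm^{-1/3}\ge-Cj/(j+c)^2\ge-C/c$. Statistical coherence gives $\liminf_{n\in Z}M_n(\phi_n)\ge p'$. Let $p'$ tend to $p$. The upper bound is symmetric.
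\end{proof}

\noindent The error allowed here exceeds the iterated-logarithm error used by \citet{Benford}. Independent coin flips of bias $p$ meet the bound almost surely, by Hoeffding's inequality and a union bound.

The scheme works from a list of patterns, each with a target value. Say that $P$ \emph{supports} the target $r$ for $\{A_n\}$ if
\[\liminf_{m\to\infty}\frac1m\sum_{n\in S[m]}P(A_n)\ge r\qquad\text{for every infinite selection }S.\]
Suppose we have an effective list of patterns $\{A^i_n\}$ and limit computable targets $r_i=\lim_n g(i,n)$. We may assume that $g(i,n)$ takes time polynomial in $n$ for each $i$: run the computations of $g(i,1),g(i,2),\ldots$ for $n$ steps in all and report the last value obtained, or $0$ if there is none.

Let $t$ be a time-constructible function with $t(n)/n^d\to\infty$ for every $d$. For instance, $t(n)$ may grow like $n^{\log\log n}$. Algorithm~\ref{alg} meets as many targets as it can in $t(n)$ steps.

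\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a day $n$ and a sentence $\phi$.}
\For{$k=1,2,\ldots$, interrupting after $t(n)$ steps in total}{
  compute $A^i_n$ and $g(i,n)$ for $i\le k$\;
  by linear programming, seek values $v(\psi)\in[0,1]$ for the sentences $\psi$ occurring in these combinations, such that $v(A^i_n)\ge g(i,n)-1/k$ for all $i\le k$\;
  \lIf{there is a solution}{write it down as a table}
}
\KwRet{the entry for $\phi$ in the last complete table, or $0$ if there is no such entry}
\caption{The approximation scheme $M_n(\phi)$.\label{alg}}
\end{algorithm}

\begin{thm}[Main Theorem]\label{thm:main}
For any $t$ and $h$ as above and any coherent $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some inductively coherent scheme approximates $P$.
\item[(b)] $P$ is low.
\item[(c)] $P$ is approximated by a scheme that is inductively coherent, is statistically coherent for $h$, and computes $M_n(\phi)$ in $O(t(n)+|\phi|)$ steps.
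\end{enumerate}
In particular, (c) holds for $P^*$.
\end{thm}

\noindent The central step is that finitely many supported targets can conflict on only finitely many days. We prove this here. Appendix~\ref{app:main} obtains suitable targets from lowness and finishes the proof.

\begin{lem}\label{lem:engine}
Algorithm~\ref{alg} runs in $O(t(n)+|\phi|)$ steps. If $P$ supports $r_i$ for $\{A^i_n\}$ for every $i$, then $\liminf_n M_n(A^i_n)\ge r_i$ for every $i$.
\end{lem}
\begin{proof}
The tables depend only on $n$ and have total length $O(t(n))$. Looking up $\phi$ takes time linear in that length and $|\phi|$, which gives the time bound.

Fix $k$. Choose rationals $\rho_1,\ldots,\rho_k$ and $\delta>0$ with $r_i-1/k<\rho_i\le r_i-2\delta$. Call day $n$ \emph{bad} if no $v:\Lang\to[0,1]$ satisfies $v(A^i_n)\ge\rho_i$ for all $i\le k$. For a probability vector $\alpha\in\mathbb R^k$, put
\[F_n(\alpha)=\max_v\sum_{i\le k}\alpha_i\bigl(v(A^i_n)-\rho_i\bigr).\]
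Only finitely many coordinates of $v$ matter. By the minimax theorem, on each bad day there is an $\alpha$ with $F_n(\alpha)<0$.

Every $F_n$ is Lipschitz for the $\ell_1$ norm with constant $1+\max_i|\rho_i|$. So there is a finite set $G$ of rational probability vectors such that each bad day lies in one of the sets
\[R_\alpha=\{n:F_n(\alpha)<\delta\},\qquad\alpha\in G.\]
Each $R_\alpha$ is a selection. Indeed, to compute $F_n(\alpha)$ one collects the coefficients of identical sentences and sets $v$ to $1$ or $0$ according to their signs.

Taking $v=P$ shows that $\sum_i\alpha_i(P(A^i_n)-\rho_i)<\delta$ for all $n\in R_\alpha$. If $R_\alpha$ were infinite, the averages of this quantity over $R_\alpha[m]$ would have lower limit at least $\sum_i\alpha_i(r_i-\rho_i)\ge2\delta$, since the targets are supported. Thus each $R_\alpha$ is finite, and only finitely many days are bad.

For large $n$ we also have $g(i,n)-1/k<\rho_i$ for all $i\le k$, so round $k$ has a solution. Linear programs can be solved over the rationals in polynomial time \citep{Khachiyan}. The first $k$ rounds therefore take time polynomial in $n$, and eventually finish within $t(n)$ steps. Since $k$ was arbitrary, the round $k(n)$ that produces the last complete table tends to infinity. For each $i$ and all large $n$ we get $M_n(A^i_n)\ge g(i,n)-1/k(n)$, and the right side tends to $r_i$.
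\end{proof}

\section{Sharpness}\label{sec:sharp}

Theorem~\ref{thm:main} involves a superpolynomial bound $t$ and a rate $h$ fixed in advance. Both are needed. The results of this section are proved in Appendix~\ref{app:sharp}.

\begin{thm}\label{thm:lower}
Let $M$ be inductively coherent.
\begin{enumerate}
\item[(a)] $M_n(\phi)$ is not computable in time polynomial in $n+|\phi|$.
\item[(b)] There is a quickly computable sequence $\{\phi_n\}$ of sentences decided by $T$ whose truth values have limiting frequency $1/2$ along every infinite selection, but for which $M_n(\phi_n)\not\to1/2$.
\end{enumerate}
\end{thm}

One might also hope to obtain Theorem~\ref{thm:main}, apart from its time bound, by steering a logical inductor toward $P$. The following property is an obstacle.

\begin{definition}[Affine Coherence]
A scheme $M$ is \emph{affinely coherent} if it approximates a coherent $P$ and $\liminf_n M_n(A_n)\ge\liminf_n P(A_n)$ for every pattern.
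\end{definition}

\noindent Every logical inductor over $T$ is affinely coherent in this sense \citep[Theorems~4.1.1 and~4.1.2, and the Affine Coherence theorem of Section~4.5]{LI}. Our proofs use no other fact about logical inductors. The limits of affinely coherent schemes can also be described exactly.

\begin{definition}[Strongly Low]
Let $\{B^i_n\}$ be the $i$th pattern. A coherent $P$ is \emph{strongly low} if the sequence $i\mapsto\inf_n P(B^i_n)$ is limit computable.
\end{definition}

\begin{thm}\label{thm:affine}
A coherent $P$ has an affinely coherent approximation if and only if it is strongly low. In that case $P$ is low, and the scheme in Theorem~\ref{thm:main}(c) can be made affinely coherent as well.
\end{thm}

\begin{thm}\label{thm:sep}
There is a low distribution $P\ge P^*/4$ that is not strongly low. In particular, no logical inductor converges to $P$.
\end{thm}

\noindent Like $P^*$, this distribution gives positive probability to every c.e.\ theory consistent with $T$. So the low distributions properly contain the limits of logical inductors, even among distributions that are non-dogmatic in this sense.

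\section{Conclusions}

A coherent prior has an inductively coherent approximation exactly when its probabilities for c.e.\ theories are limit computable. Once that condition holds, frequency learning and barely superpolynomial running time place no further restriction on the prior. Affine coherence does place a further restriction, namely strong lowness.

Our guarantees are asymptotic, and we give no rates of convergence. Our patterns also cannot consult the scheme's own estimates, as the traders of \citet{LI} can. We do not claim the introspection or self-trust properties of logical inductors.

We do not know whether $P^*$ is strongly low, or whether the answer depends on the universal machine. An exact description of the limits of logical inductors also remains open, as does Theorem~\ref{thm:demski} for the language of arithmetic without spare symbols.

\appendix
\section{Proof of the Main Theorem}\label{app:main}

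Clearly (c) implies (a), and Theorem~\ref{thm:nec} shows that (a) implies (b). Theorem~\ref{thm:pstar} gives (b) for $P^*$. It remains to prove (c) for a low $P$.

Take a pattern $A=\{A_n\}$, a rational $q\in[-1,1]$, and a positive integer $c$. For each pair $(j,m)$ with $h(j+c)\le m\le|S_j|$, the condition
\[\frac1m\sum_{n\in S_j[m]}W(A_n)\ge q\]
depends on finitely many truth values in $W$. It is therefore expressed by a Boolean combination of sentences. Let $\Gamma(A,q,c)$ be the set of all these Boolean combinations. The relevant pairs $(j,m)$ can be enumerated, so this set is c.e., with an index computable from $q$, $c$ and an index for $A$. Put
\[\pi(A,q,c)=P(\Gamma(A,q,c)),\qquad r(A,q,c)=q\,\pi(A,q,c)-\bigl(1-\pi(A,q,c)\bigr).\]
By lowness, the numbers $r(A,q,c)$ are limit computable. Let $M$ be Algorithm~\ref{alg}, run on the list of all pairs $(A,r(A,q,c))$. Lemma~\ref{lem:engine} gives the required running time.

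\begin{lem}\label{lem:bound}
For all $A$, $q$ and $c$, we have $\liminf_n M_n(A_n)\ge r(A,q,c)$.
\end{lem}
\begin{proof}
Let $S_j$ be infinite and let $m\ge h(j+c)$. The average of $W(A_n)$ over $S_j[m]$ is at least $q$ when $\Gamma(A,q,c)\subseteq W$, and is at least $-1$ otherwise. Integrating against $P$ shows that the average of $P(A_n)$ over $S_j[m]$ is at least $r(A,q,c)$. So all the targets are supported, and Lemma~\ref{lem:engine} applies.
\end{proof}

\begin{lem}\label{lem:stat}
$M$ is statistically coherent for $h$, and it has properties~1 and~3 of Definition~\ref{def:ic}.
\end{lem}
\begin{proof}
Suppose $\{W(A_n)\}$ is $h$-nonnegative for every $W$, and fix a rational $\varepsilon\in(0,1)$. The events $\Gamma(A,-\varepsilon,c)\subseteq W$ increase with $c$ and cover all completions. Hence $\pi(A,-\varepsilon,c)\to1$, and Lemma~\ref{lem:bound} gives $\liminf_n M_n(A_n)\ge-\varepsilon$. This proves statistical coherence.

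For properties~1 and~3, apply it to the constant pattern $(-1)\bot$ and to the two patterns $\pm(\phi_n+\psi_n+\chi_n-1)/4$. All of these vanish in every completion.
\end{proof}

\begin{lem}
$M$ approximates $P$, and it has property~2 of Definition~\ref{def:ic}.
\end{lem}
\begin{proof}
Let $\{\phi_n\}$ be quickly computable, and put $A_n=(-1)\phi_n$. A completion containing none of the $\phi_n$ contains $\Gamma(A,0,1)$. So Lemma~\ref{lem:bound} gives
\begin{equation}\label{eq:upper}
\limsup_n M_n(\phi_n)\le1-\pi(A,0,1)\le P\{W:\phi_k\in W\text{ for some }k\}.
\end{equation}
For constant sequences, this says that $\limsup_n M_n(\phi)\le P(\phi)$ and $\limsup_n M_n(\neg\phi)\le1-P(\phi)$. Properties~1 and~3 give $M_n(\phi)+M_n(\neg\phi)\to1$. Hence $M_n(\phi)\to P(\phi)$.

Now suppose $T\vdash\phi_n\to\phi_{n+1}$ for all $n$. The right side of \eqref{eq:upper} is then $\sup_kP(\phi_k)$. Fix $k$, and consider the pattern equal to $(\phi_n-\phi_k)/2$ for $n\ge k$ and to $0$ before. It is nonnegative in every completion, so Lemma~\ref{lem:stat} gives $\liminf_n M_n(\phi_n)\ge\lim_n M_n(\phi_k)=P(\phi_k)$. Thus $M_n(\phi_n)\to\sup_kP(\phi_k)$.
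\end{proof}

\noindent This completes the proof of Theorem~\ref{thm:main}.

\section{Proof that $P_D$ is Not Low}\label{app:demski}

\begin{proof}[Proof of Theorem~\ref{thm:demski}]
Each sentence $\phi$ is almost surely drawn, and its membership in the completion is settled at its first draw. With the halting oracle we can list the finite histories that end at this draw and decide the outcome of each. Their probabilities are computable and sum to $1$. So $P_D(\phi)$ is limit computable, uniformly in $\phi$, and $P_D$ has an approximation scheme.

Let $f_1,f_2,\ldots$ be the spare symbols. Let $H_e(x)$ be an arithmetic formula saying that machine $e$ halts within $x$ steps, which $T$ decides correctly at each numeral. We use the assertion
\[f_m(0)=0\ \wedge\ \forall x\,\bigl(f_m(x)=0\to(f_m(x+1)=0\wedge\neg H_e(x))\bigr).\]
A standard abbreviation device \citep{FR} gives an equivalent sentence $\sigma_{e,m}$ in which $f_m$ occurs only once:
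\begin{multline*}
\forall x\,\exists a\,\exists b\,\forall y\,\exists z\,\bigl[f_m(y)=z\wedge(y=x\to z=a)\wedge(y=x+1\to z=b)\\
{}\wedge(x=0\to a=0)\wedge\bigl(a=0\to(b=0\wedge\neg H_e(x))\bigr)\bigr].
\end{multline*}
This sentence implies $\neg H_e$ at every numeral. So if $e$ halts, $T$ refutes every $\sigma_{e,m}$.

Suppose $e$ never halts. If the first drawn sentence to mention $f_m$ is $\sigma_{e,m}$, then it is accepted. To see this, take a model of $T$ and the sentences accepted earlier, and reinterpret $f_m$ as $0$ on the standard numbers and $1$ elsewhere.

Let $\omega_m$ be the weight of $f_m$. The weight of $\sigma_{e,m}$ is $c_e\omega_m$, where $c_e>0$ does not depend on $m$. The total weight of all strings that mention $f_m$ is at most
\[\sum_{\ell\ge1}\ell\,\omega_m\kappa^{\ell-1}=\frac{\omega_m}{(1-\kappa)^2}.\]
After any finite history some $f_m$ is still unmentioned. So the conditional probability that some $\sigma_{e,m}$ is eventually accepted is always at least $c_e(1-\kappa)^2$. By L\'evy's zero-one law, some $\sigma_{e,m}$ is accepted almost surely.

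Finally, let $e(i,k)$ be a machine that halts exactly when $|\Gamma_i|>k$, and put
\[\Delta_i=\{\neg\sigma_{e(i,k),m}:k,m\ge1\}.\]
These sets are uniformly c.e. We have shown that $P_D(\Delta_i)$ is $1$ if $\Gamma_i$ is infinite and $0$ if it is finite. If $P_D$ were low, the halting oracle would decide finiteness. So $P_D$ is not low, and Theorem~\ref{thm:nec} gives the last assertion.
\end{proof}

\section{Proofs of the Sharpness Results}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we describe a total program that outputs bits $b_n$, and we let $\phi_n$ say that its $n$th bit is $1$. The sequence $\{\phi_n\}$ is quickly computable, and $T$ decides each term correctly. By the recursion theorem, the program may refer to these sentences. We claim that
\begin{equation}\label{eq:learn}
\text{if $\{b_n\}$ is quickly computable, then }M_n(\phi_n)-b_n\to0.
\end{equation}
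Indeed, let $\psi_n$ be whichever of $\phi_n$ and $\neg\phi_n$ is true. Then \eqref{eq:learn} follows from property~1 and from property~3 for the triples $(\psi_n,\bot,\bot)$ and $(\phi_n,\neg\phi_n,\bot)$.

For (a), let $b_n=1$ exactly when $M_n(\phi_n)<1/2$. Then $|M_n(\phi_n)-b_n|\ge1/2$ for all $n$. By \eqref{eq:learn}, $\{b_n\}$ is not quickly computable, so $M$ cannot run in polynomial time.

For (b), we adapt the construction of \citet{Ville}. The program keeps a bound $k$, initially $1$, and \emph{uses} one binary string each day. On day $n$, let $u\in\{0,1\}^k$ record which of $S_1,\ldots,S_k$ contain $n$. Use the shortest prefix $\tau$ of $u$ that has been used fewer than $4^{|\tau|}$ times, or use $\tau=u$ if there is no such prefix. Let $b_n$ be the parity of the number of earlier uses of $\tau$. Then increase $k$ by one if $|M_n(\phi_n)-b_n|<1/4$.

If $k$ were eventually constant, we could hard-code its finitely many changes and compute $\{b_n\}$ quickly. Then \eqref{eq:learn} would force another increase. So $k$ increases infinitely often, and $M_n(\phi_n)\not\to1/2$.

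Fix an infinite $S_j$. Once $k\ge j$, strings shorter than $j$ are used only within their quotas, so they account for finitely many days. A string of length at least $j$ is used either only on days in $S_j$ or only on days outside it, and its bits alternate. Hence $|\sum_{n\in S_j[m]}(b_n-1/2)|$ is at most a constant plus the number of strings used during $S_j[m]$. If the longest of these has length $d+1>j$, then its parent was used at least $4^d$ times earlier, always in $S_j$. In that case $4^d\le m$, and there are at most $2^{d+2}\le4\sqrt m$ strings. Otherwise there are at most $2^{j+1}$. So the frequency along $S_j$ tends to $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Put $r_i=\inf_nP(B^i_n)$, and suppose $M$ is affinely coherent with limit $P$. Choose a quickly computable sequence $\nu(n)\le n$ that takes every positive integer value infinitely often. Then
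\[\liminf_n M_n(B^i_{\nu(n)})=r_i.\]
Here ``$\ge$'' is affine coherence, and ``$\le$'' follows by restricting to the days on which $\nu$ takes a given value. So $r_i$ is the supremum of the rationals $q$ for which
\[\exists N\ \forall n\ge N\quad M_n(B^i_{\nu(n)})\ge q.\]
The halting oracle can enumerate these rationals. It can also compute each $P(B^i_n)$, and hence enumerate the rationals above $r_i$. Thus it computes $r_i$ to any precision, uniformly in $i$.

Conversely, let $P$ be strongly low. It is low because $P(\Gamma_e)=\inf_nP(\gamma_{e,n})$, where $\gamma_{e,n}$ is as in Theorem~\ref{thm:nec}. Each target $r_i$ for $\{B^i_n\}$ is supported, so we may add these pairs to the list in Appendix~\ref{app:main}. All the conclusions there still hold. Given a pattern $\{A_n\}$ and a number $N$, replace its first $N$ terms by the constant $1$. Lemma~\ref{lem:engine}, applied to the modified pattern, gives $\liminf_nM_n(A_n)\ge\inf_{n>N}P(A_n)$. Now let $N\to\infty$.
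\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We first construct a measure $\mu$ on $\{0,1\}^{\N\times\N}$. Let $\lambda$ be the uniform measure on this space, and let $O_1,O_2,\ldots$ enumerate its effectively open sets. Using the halting oracle, we build a set $F$ of coordinates, freezing finitely many coordinates at each step. Step $s\ge1$, which codes a pair $(i,k)$, has two parts.
\begin{enumerate}
\item If $|\Gamma_i|\le k$, put into $F$ the first coordinate of the form $(i,n)$ that is not frozen.
\item For each $e\le s$, find a finite union of cylinders $V_{e,s}\subseteq O_e$ with $\lambda(O_e\setminus V_{e,s})\le4^{-s}$. Include in it the cylinders enumerated into $O_e$ within $s$ steps, and include $V_{e,s-1}$ if $e<s$. Freeze all coordinates on which these sets depend.
\end{enumerate}
Let $\mu$ be the product measure under which the coordinates in $F$ equal $1$ and the others are fair coins. Define $\mu_s$ in the same way from the part of $F$ built by the end of step $s$. Then $\mu_s\le2^s\lambda$, and $\mu$ agrees with $\mu_s$ on events that depend only on coordinates frozen by the end of step $s$. For $s\ge e$ it follows that
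\[\mu(V_{e,s+1}\setminus V_{e,s})=\mu_{s+1}(V_{e,s+1}\setminus V_{e,s})\le2^{s+1}4^{-s}.\]
Summing gives $0\le\mu(O_e)-\mu_s(V_{e,s})\le2^{2-s}$. Thus the sequence $\mu(O_e)$ is limit computable.

Next we transfer $\mu$ to the completions. By a theorem of \citet{Mostowski}, there is a formula whose numerical instances are independent over $T$, meaning that every assignment of truth values to them is consistent with $T$. Index these instances as $\beta_{i,n}$ by a standard pairing function. For $y\in\{0,1\}^{\N\times\N}$, let $T_y$ extend $T$ by $\beta_{i,n}$ where $y_{i,n}=1$ and by $\neg\beta_{i,n}$ where $y_{i,n}=0$. Starting from $T_y$, go through $\Gamma_1,\Gamma_2,\ldots$ and add each set that is consistent with the theory built so far. Every singleton occurs in this list, so the result is a completion $W_y$.

We have $\Gamma_e\subseteq W_y$ exactly when $\Gamma_e$ is added at its turn. This is a Boolean combination, computable from $e$, of the effectively open conditions ``$T_y\cup\bigcup_{i\in J}\Gamma_i$ is inconsistent,'' for $J\subseteq\{1,\ldots,e\}$. Expanding indicators as in Theorem~\ref{thm:pstar} shows that its $\mu$-measure is limit computable. So the distribution $Q$ of $W_y$, for $y$ drawn from $\mu$, is low. Hence $P=\frac14P^*+\frac34Q$ is low too.

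If $\Gamma_i$ is finite, then some $(i,n)$ lies in $F$, and $\sup_nP(\beta_{i,n})\ge3/4$. If $\Gamma_i$ is infinite, then $Q(\beta_{i,n})=1/2$ for all $n$, and $\sup_nP(\beta_{i,n})\le5/8$. Strong lowness, applied to the patterns $\{(-1)\beta_{i,n}\}_n$, would therefore let the halting oracle decide finiteness. So $P$ is not strongly low. By Theorem~\ref{thm:affine}, it is not the limit of any affinely coherent scheme, and hence not of any logical inductor.
\end{proof}

\end{document}
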